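\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\M}{\mathcal{M}_1(X)}
\newcommand{\dd}{\,\mathrm{d}}

\title{Asynchronous Gibbs sampling, one worker at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous Gibbs sampling is a Markov chain Monte Carlo (MCMC) method in which workers act on outdated information about one another.
Terenin, Simpson, and Draper modeled it by a delayed recursion on probability measures, and showed that under a contraction assumption every worker's measure converges to the target.
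Their proof establishes synchronous convergence first, and then transfers it through the general theory of asynchronous fixed-point iterations.
We prove the same theorem in two displayed lines, using no result beyond Tonelli's theorem.
The reason this is possible is that each worker's error is controlled by its own past alone.
We also show that the contraction constant need not be uniform over the states of the other workers, and give three examples that delimit the theorem and its original proof.
\end{abstract}

\section{Introduction} \label{sec:intro}

A Gibbs sampler spread over many machines can spend much of its time waiting for messages.
Practitioners, notably in topic modeling \citep{newman09}, therefore let each machine continue with whatever values it has.
This can cause divergence \citep{johnson13}, although the bias can be controlled for weakly dependent targets \citep{desa16,daskalakis18}.

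\citet{terenin20}, henceforth TSD, proposed passing each incoming message through a Metropolis--Hastings test, and supported this with a convergence theorem that allows unbounded delays.
Their proof has four parts.
They show that an operator on vectors of measures has a fixed point to which its synchronous iterates converge.
They construct a sequence of product sets around that point.
They argue that these sets are nested, and that the operator maps each into the next.
Finally, they invoke the asynchronous convergence theorem of \citet{baudet78}, \citet{bertsekas83}, and \citet{frommer00}.
We know of no other published proof: \citet{terenin17} give a direct argument for a single kernel in shared memory with bounded delays, but refer to TSD for the cluster setting.

The closest other work concerns contractions in a maximum norm, whose asynchronous convergence is classical \citep{chazan69,baudet78,eltarazi82,bertsekas89}.
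\citet[Lemma 3.2 and Section 4.4]{feyzmahdavian23} treat them through scalar inequalities with delays.
One could shorten the text of TSD by citing such a result, but the handling of delays would then still lie inside the citation.
These theorems also solve a harder problem, in which error passes from one component to another.

In this work, we use the fact that no error passes between workers in the TSD bound to dispense with the general theory.
From TSD we keep one idea, which we prove again in one line: an average of contractions toward the target is a contraction toward the target.
We apply it directly to one worker's delayed update and take a limit superior, which is a standard device for inequalities with delays.
Neither ingredient is new.
Our contribution is that these two steps are the entire proof, so that the synchronous analysis, the fixed-point theorem, the product sets, and the asynchronous convergence theorem can all be removed.

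\section{Asynchronous Convergence} \label{sec:async}

We first describe the result informally, and give the definitions and the complete proof in Appendix \ref{apdx:conv}.
We use the following notation.
\begin{enumerate}[(1)]
\item $\pi$: the target probability measure on a space $X$.
\item $P_{i,y}$: the Markov operator used by worker $i\in\{1,\dots,m\}$ when the other workers are in states $y\in X^{m-1}$.
\item $\eps_i^k$: the measure assigned to worker $i$ at time $k$.
\item $s_j(k)<k$: the time whose value of worker $j$'s measure is read at time $k$.
\end{enumerate}

When worker $i$ updates at time $k$, its new measure is the average of $P_{i,y}(\eps_i^{s_i(k)})$ over $y$, where the coordinates of $y$ are drawn independently from the outdated measures of the other workers.
At all other times its measure is unchanged.

\begin{theorem}[TSD, informal]
Suppose every $P_{i,y}$ shrinks total variation distance to $\pi$ by a factor $\rho<1$.
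If all workers keep updating, and every old value eventually stops being read, then $\eps_i^k\to\pi$ in total variation for each $i$.
\end{theorem}

\begin{proof}
See Theorem \ref{thm:main} in Appendix \ref{apdx:conv}.
\end{proof}

The idea is as follows.
Let $d_k$ be the distance from $\eps_i^k$ to $\pi$.
An update averages measures that all lie within $\rho\,d_{s_i(k)}$ of $\pi$.
The other workers determine only the weights in this average, so $d_k\le\rho\,d_{s_i(k)}$ whatever they have done.
Hence $\limsup d_k\le\rho\limsup d_k$, which forces $d_k\to0$.

\subsection{The contraction constant} \label{sec:constant}

The proof in TSD uses one constant $\rho$ for all states $y$ and all input measures, and an earlier arXiv version of that paper explicitly takes $\rho$ to be the same for all $y$.
Theorem \ref{thm:main} is the result under this hypothesis.
In the published wording, however, the constant is chosen after the kernel, so that it could depend on $y$.
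The original argument does not cover this reading.
We show in Appendix \ref{apdx:nonuniform} that the theorem remains true under it.
The proof of Theorem \ref{thm:main} depends neither on that appendix nor on the examples below.

\section{Examples} \label{sec:examples}

\subsection{Nested sets: one worker on three states} \label{sec:ex-nested}

One of the steps we remove needs a repair.
For a single worker with operator $P$, TSD let $E^k$ be the closed ball about $\pi$ of radius $\tv{P^k(\eps^0)-\pi}$, and assert that $P(E^k)\subseteq E^{k+1}$.
Let $\pi$ be uniform on three points, and put
\[
P(\mu)=\tfrac12\pi+\tfrac12\bigl(\tfrac{\mu_1+\mu_2}{2},\tfrac{\mu_1+\mu_2}{2},\mu_3\bigr),
\]
which contracts toward $\pi$ with $\rho=\frac12$.
For $\eps^0=(\frac23,0,\frac13)$ we have $P(\eps^0)=\pi$, so $E^0$ has radius $\frac13$ and $E^1=\{\pi\}$.
But $(\frac12,\frac12,0)$ lies in $E^0$, and its image is $(\frac5{12},\frac5{12},\frac16)\ne\pi$.
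Using balls of radius $\rho^k$ restores the inclusion.
Our proof needs no such sets.

\subsection{Constants depending on the input: two workers on the integers} \label{sec:ex-input}

The constant cannot be allowed to depend on the measure being contracted.
Take $X=\mathbb{N}_0$, $\pi=\delta_0$, $m=2$, and $q_n=2^{-n-4}$.
State $0$ is absorbing.
A worker at $n\ge1$, whose partner is at $y$, jumps to $0$ with probability $q_n$.
Failing that, it moves to $n+1$ if $n$ is odd and $y=0$, or if $n$ is even and $y\neq0$, and stays at $n$ in the remaining cases.
For fixed $y$ this chain moves up at most once, so it converges to $\pi$ from every initial law.
Moreover, for $\mu\ne\pi$,
\[
\tv{P_{i,y}(\mu)-\pi}=\sum_{n\ge1}(1-q_n)\,\mu(\{n\})<\tv{\mu-\pi}.
\]

Start both workers from $\frac12\delta_0+\frac12\delta_1$, and update both at every step without delay.
By symmetry they have the same mass $z_k$ at $0$, and $z_k\ge\frac12$.
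We claim that $z_k\le\frac34$ for all $k$.
Suppose this holds before time $k$.
Then $\eps_i^k$ is the law at time $k$ of an inhomogeneous chain which, in each of its first $k$ steps, leaves any state $n\ge1$ with probability at least $\frac14$, and never returns to it.
The expected number of these steps taken from $n$ is at most $4$, so $z_k\le\frac12+4\sum_{n\geq1}q_n=\frac34$.
Thus $\tv{\eps_i^k-\pi}\ge\frac14$ for all $k$.

\subsection{Measures and sampled states: two workers on two states} \label{sec:ex-law}

The TSD recursion treats the workers as independent at every update, so $\eps_i^k$ need not be the law of worker $i$'s sampled state.
Take $\pi$ uniform on $\{0,1\}$ and $m=2$.
At every step, let the workers flip their bits independently, each with probability $\frac12$ if the other holds $0$ and $\frac14$ if the other holds $1$.
The contraction assumption holds with $\rho=\frac12$, so $\eps_i^k\to\pi$.

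In the sampled process, the number of ones is a Markov chain on $\{0,1,2\}$ with transition matrix
\[
\frac1{16}\begin{pmatrix}4&8&4\\6&8&2\\1&6&9\end{pmatrix}
\]
and limiting law $\frac1{43}(11,20,12)$.
By symmetry, the probability that a given worker holds $1$ tends to $\frac{22}{43}\ne\frac12$.
Failures of this kind are familiar from adaptive MCMC \citep{roberts07}.

\section{Discussion} \label{sec:discussion}

The TSD theorem reduces to a statement about one bounded sequence of numbers for each worker.
Proving it this way also shows which hypotheses matter.
Convergence on worker $i$ uses the contraction assumption and the two progress conditions on the schedule only for that worker.
The others may stop, fail to converge, or be seen forever through their initial measures.
No topology on $X$ is needed.

The conclusion is the one in TSD, and concerns their recursion on measures.
Section \ref{sec:ex-law} shows that the same hypotheses do not give convergence to $\pi$ of the laws of the sampled states, even without delays.
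That example is not a Gibbs sampler, so it does not decide this question for the Metropolis-corrected algorithm itself.
A positive answer there would have to use more about that algorithm than worker-wise contraction.

\appendix

\section{Appendix: proof of asynchronous convergence} \label{apdx:conv}

We state the model of TSD, and then prove their theorem.

\begin{definition}[Preliminaries]
Let $(X,\mathscr{X})$ be a measurable space, let $\M$ be its set of probability measures, and fix $\pi\in\M$.
Write $\tv{\mu-\mu'}=\sup_{B\in\mathscr{X}}|\mu(B)-\mu'(B)|$, which is at most $1$ for $\mu,\mu'\in\M$.
\end{definition}

\begin{definition}[Marginally coupled Markov operator] \label{def:operator}
For $i\in\{1,\dots,m\}$, let $H_i(B\mid x_1,\dots,x_m)$ be a probability kernel from $X^m$ to $X$.
Write it as $H_i(B\mid x_i;y)$, where $y=(x_j)_{j\ne i}$.
For $\mu,\eps_1,\dots,\eps_m\in\M$, define
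\begin{align*}
P_{i,y}(\mu)(B)&=\int_X H_i(B\mid x_i;y)\dd\mu(x_i),
\\
H_i(\eps_1,\dots,\eps_m)(B)&=\int_{X^m}H_i(B\mid x_1,\dots,x_m)\dd\eps_1(x_1)\cdots\dd\eps_m(x_m).
\end{align*}
\end{definition}

In TSD, $X$ is Polish, $H_i$ is the one-step kernel of worker $i$ in their instantaneous parallel chain, and $P_{i,y}$ is the operator $P_{(l)}$ of the underlying chain obtained by freezing the other workers at $y$.
Their setting is thus a special case of Definition \ref{def:operator}.

\begin{assumption}[Simultaneous worker-wise contraction] \label{asm:contraction}
For each $i$ there is a $\rho\in[0,1)$ such that, for all $y\in X^{m-1}$ and $\mu\in\M$,
\[
\tv{P_{i,y}(\mu)-\pi}\le\rho\,\tv{\mu-\pi}.
\]
\end{assumption}

\begin{definition}[Asynchronous computation] \label{def:async}
For $k\ge1$, let sets $I^k\subseteq\{1,\dots,m\}$ and integers $s_1(k),\dots,s_m(k)\ge0$ satisfy the following for each $i$.
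\begin{enumerate}[(R1)]
\item $s_i(k)\le k-1$.
\item $s_i(k)\to\infty$ as $k\to\infty$.
\item $i\in I^k$ for infinitely many $k$.
\end{enumerate}
Given any $\eps_1^0,\dots,\eps_m^0\in\M$, set
\[
\eps_i^k=\begin{cases}
H_i\bigl(\eps_1^{s_1(k)},\dots,\eps_m^{s_m(k)}\bigr)&\text{if }i\in I^k,\\
\eps_i^{k-1}&\text{otherwise.}
\end{cases}
\]
\end{definition}

Here the delays may be unbounded, the $s_j$ need not be monotone, and a worker may read an outdated copy of its own measure.

\begin{theorem}[Asynchronous convergence, TSD] \label{thm:main}
Under Assumption \ref{asm:contraction}, every asynchronous computation satisfies $\tv{\eps_i^k-\pi}\to0$ as $k\to\infty$, for each $i$.
\end{theorem}

\begin{proof}
Fix $i$ and put $d_k=\tv{\eps_i^k-\pi}$.
Suppose $i\in I^k$, and let $\nu_k=\bigotimes_{j\ne i}\eps_j^{s_j(k)}$.
Integrating over $x_i$ first, by Tonelli's theorem, gives
\begin{equation} \label{eqn:step}
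d_k=\sup_{B\in\mathscr{X}}\left|\int\Bigl[P_{i,y}\bigl(\eps_i^{s_i(k)}\bigr)(B)-\pi(B)\Bigr]\dd\nu_k(y)\right|\le\rho\,d_{s_i(k)},
\end{equation}
because Assumption \ref{asm:contraction} bounds the integrand in absolute value by $\rho\,d_{s_i(k)}$.
Therefore
\begin{equation} \label{eqn:limsup}
\limsup_{k\to\infty}d_k=\limsup_{k\to\infty,\ i\in I^k}d_k\le\rho\limsup_{k\to\infty}d_{s_i(k)}\le\rho\limsup_{k\to\infty}d_k.
\end{equation}
The equality holds because worker $i$ updates infinitely often, by (R3), and $d_k$ is constant from one update until the next.
The first inequality is \eqref{eqn:step}, and the second follows from (R2).
Since $0\le d_k\le1$ and $\rho<1$, the limit superior is zero.
\end{proof}

\section{Appendix: constants depending on the other workers} \label{apdx:nonuniform}

We now treat the weaker reading of the hypothesis described in Section \ref{sec:constant}.
The point is that after finitely many steps the measures $\nu_k$ overlap a fixed measure by a fixed amount, so they cannot concentrate on states where the contraction is poor.

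\begin{proposition}[Non-uniform contraction]
Let $X$ be Polish, with its Borel $\sigma$-algebra.
Theorem \ref{thm:main} remains true if $\rho$ in Assumption \ref{asm:contraction} is replaced by any function $\rho_i(y)\in[0,1)$, measurable or not.
\end{proposition}

\begin{proof}
We may assume $m\ge2$.
Write $d_i^k=\tv{\eps_i^k-\pi}$.
For $i\in I^k$, let $\nu_{i,k}=\bigotimes_{j\ne i}\eps_j^{s_j(k)}$ and $g_{i,k}(y)=\tv{P_{i,y}(\eps_i^{s_i(k)})-\pi}$.
This function is measurable, because the supremum defining it can be taken over a countable algebra generating $\mathscr{X}$.
The equality in \eqref{eqn:step} and the hypothesis give
\begin{equation} \label{eqn:average}
d_i^k\le\int g_{i,k}\dd\nu_{i,k},
\qquad
g_{i,k}(y)\le\rho_i(y)\,d_i^{s_i(k)}<1.
\end{equation}
In particular, $d_i^k<1$ and $d_i^k\le d_i^{s_i(k)}$ whenever $i\in I^k$.

We first bound the overlap.
Choose a time $K$ by which every worker has updated, and $K'\ge K$ such that $s_j(k)\ge K$ for all $j$ and all $k>K'$.
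Then $b=\max\{d_j^k:1\le j\le m,\ K\le k\le K'\}$ is less than $1$, and induction using (R1) gives $d_j^k\le b$ for all $j$ and all $k\ge K$.
Fix $i$, and put $\bar\pi=\pi^{\otimes(m-1)}$ and $\delta=(1-b)^{m-1}>0$.
At an update time $k>K'$ of worker $i$, each minimum of measures $\eps_j^{s_j(k)}\wedge\pi$ has mass $1-d_j^{s_j(k)}\ge1-b$.
Their product over $j\ne i$ has mass at least $\delta$, and lies below both $\nu_{i,k}$ and $\bar\pi$.
Hence, for every measurable $G\subseteq X^{m-1}$,
\begin{equation} \label{eqn:overlap}
\nu_{i,k}(G)\ge\delta-\bar\pi(G^c).
\end{equation}

Next, the sets $A_r=\{y:\rho_i(y)\le r\}$ increase to $X^{m-1}$ as $r\uparrow1$.
The outer measure induced by $\bar\pi$ is continuous along increasing sequences of arbitrary sets, so we can fix $r<1$ such that $A_r$ has outer measure at least $1-\delta/2$.
For each update time $k>K'$, the measurable set $G=\{y:g_{i,k}(y)\le r\,d_i^{s_i(k)}\}$ contains $A_r$.
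Thus $\bar\pi(G^c)\le\delta/2$, and \eqref{eqn:overlap} gives $\nu_{i,k}(G)\ge\delta/2$.
Splitting the integral in \eqref{eqn:average} over $G$ and $G^c$ yields
\[
d_i^k\le\bigl(1-\tfrac12(1-r)\delta\bigr)\,d_i^{s_i(k)}.
\]
This is \eqref{eqn:step} at all sufficiently late update times, with a constant below $1$ that does not depend on $k$.
Applying \eqref{eqn:limsup} completes the proof.
\end{proof}

\end{document}
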